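# The Price of Queue Stability in Constrained Optimization with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless scheduling, hiring and advertising, a controller spends a budget $B$ on actions with unknown random costs, rewards and penalties, and must keep the expected penalty per unit budget below a threshold. Cayci, Zheng and Eryilmaz solve this problem for $K$ arms by stabilizing a virtual queue, and obtain $O(\sqrt{KB\log B})$ regret with zero constraint-violation for large $B$. We determine the smallest possible regret on every nondegenerate instance $\nu$, including its leading constant. If the realized time-average penalty may exceed the threshold by an expected amount $q$, the optimal regret with zero constraint-violation is $(C(\nu,q)+o(1))\log B$, where $C(\nu,q)$ is the value of an explicit program. The original problem is the case $q=\infty$, whereas a stable queue forces $q=0$. We prove that $C(\nu,0)/C(\nu,\infty)$ is unbounded, already for three arms. Hence no design that stabilizes the queue is asymptotically optimal, even up to a constant factor.

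## 1 Introduction

Many bandit applications combine a budget that ends the process with an operating constraint that need only hold on average. Cayci, Zheng and Eryilmaz (2022), henceforth CZE, gave a general model for such problems. Their ${\tt LyOn}$ algorithm records the accumulated surplus penalty in a virtual queue and selects arms so that the queue stays small.

The model constrains an expectation, but a stable queue enforces the constraint approximately on almost every run. With known statistics, this stronger guarantee costs essentially nothing. We show that it has a price when the statistics must be learned.

Suppose that the optimal mixture uses two arms. A run that uses both must be confident about both. A run that spends its whole budget on one of them only needs confidence that this arm belongs to the mixture, and need not identify the partner. A lottery between two such runs meets the expected constraint with less exploration. This paper determines exactly how much exploration can be saved.

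### 1.1 Main Contributions

- *Exact trade-off:* We prove a lower bound $C(\nu,q)\log B$ and design a policy that attains it (Theorems 1 and 2). The result is nonparametric, allows random costs, and covers any number of constraints.
- *Limit of the Lyapunov methodology:* Queue-stable policies pay at least $C(\nu,0)$. With one binding constraint, this constant has the classical Lai–Robbins form. The optimum $C(\nu,\infty)$ can be smaller by an arbitrary factor (Propositions 1 and 2). A similar separation holds in minimax form at finite budgets (Proposition 3).
- *Design technique:* The lottery must be drawn after only $o(\log B)$ samples, yet its expected total penalty must be correct to within $o(\log B)$. We achieve this with a rare correction run that estimates the lottery's bias. In the CZE model, a variant also has $O(\log^2B)$ regret and zero violation on every degenerate instance satisfying Slater's condition (Theorem 3).

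### 1.2 Related Work

Square-root regret under knapsack and feasibility constraints was obtained by Badanidiyuru, Kleinberg and Slivkins (2013) and Agrawal and Devanur (2014). Queue-based designs with zero violation appear in CZE and in Liu et al. (2021). Logarithmic regret under nondegeneracy conditions was proved by Flajolet and Jaillet (2015), Li, Sun and Ye (2021), Sankararaman and Slivkins (2021), and Kumar and Kleinberg (2022). These results concern hard resource constraints and do not identify the optimal constant.

The closest work is by Burnetas, Kanavetas and Katehakis (2017, 2025). They find the exact constant when the penalties are known and deterministic and the constraints hold on every sample path. Their constant has the form in Proposition 1(c). We show that this form is only one endpoint of the trade-off for a constraint in expectation. To our knowledge, neither the other endpoint nor the trade-off was known.

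Several of our tools are classical. The change of measure and the information programs follow Lai and Robbins (1985) and Graves and Lai (1997). Estimating an instance from a short pilot and then testing it is a standard route to instance optimality; see Dong and Ma (2023). Initial randomization is familiar in constrained control with known statistics (Altman 1999). We also use the convex Sanov bound of Csiszár (1984) and the U-statistics of Hoeffding (1948).

## 2 Constrained Reward Maximization with Limited Excess Penalty

There are $K$ arms and $m\ge1$ constraints, with thresholds $c\in(0,\infty)^m$. Each pull of arm $k$ returns an independent triple $(X,R,Y)$ of cost, reward and penalty vector. Its unknown law $\nu_k$ is supported on a known compact set $\mathcal O_k\subseteq[0,1]^{2+m}$ whose convex hull is a polytope. An *instance* is any such family $\nu$ with positive mean costs $\mu_k$. The *CZE model* is the case $m=1$, $\mathcal O_k=[0,1]^3$.

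A policy is causal, knows $B$, and may randomize. It stops at the first epoch $N$ at which the total cost exceeds $B$. Let $T_k$ be the number of pulls of arm $k$ up to and including that epoch.

**Definition 1 (Violation, Excess and Regret).** Let $V=B^{-1}\sum_{n\le N}Y_n-c$. The constraint-violation and the excess are
$$D(B)=\mathbb E[V],\qquad H(B)=\max_i\mathbb E[V_i^+].$$
Let ${\tt OPT}(B)$ be the supremum of $\mathbb E\sum_{n\le N}R_n$ over policies that know $\nu$ and satisfy $D(B)\le0$. The regret is ${\tt REG}(B)={\tt OPT}(B)-\mathbb E\sum_{n\le N}R_n$.

The regret and violation are those of CZE. Their virtual queue is $Q_{n+1}=\max\{0,Q_n+Y_n-(c-\delta)X_n\}$ with $\delta\ge0$. Summing this recursion gives
$$H(B)\le(\mathbb E[Q_{N+1}]+c)/B.\tag{1}$$
Thus queue stability, even in the weak sense $\mathbb E[Q_{N+1}]=o(B)$, implies $H(B)\to0$.

Let $\theta$ be the array whose $k$th row is the mean of $\nu_k$. Define the rates $r_k=\mathbb E_{\nu_k}[R]/\mu_k$, $y_k=\mathbb E_{\nu_k}[Y]/\mu_k$ and $g_k=y_k-c$. Write $g^i=(g_{k,i})_k$, write $|x|$ for the sum of the coordinates of a vector $x\in\mathbb R^K$, and let $e_k$ be the $k$th unit vector. The optimal budget shares solve
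$$r^*=\max\{r\cdot w:\ w\ge0,\ |w|=1,\ g^i\cdot w\le0\text{ for all }i\}.\tag{2}$$

**Definition 2 (Regular Instance).** An instance, or a real array with positive cost entries, is *regular* if (2) has a unique solution $w^*$ whose support $S$ and set of tight constraints $J$ satisfy $|S|=|J|+1$.

This is the usual nondegeneracy condition, and we use its standard consequences. The matrix $M$ with columns $a_k=(1,g_{k,J})$, $k\in S$, is invertible, and $w^*_S=M^{-1}(1,\mathbf 0)$. The dual multiplier $\lambda$ is unique and is positive exactly on $J$. The gaps
$$\Delta_k=\mu_k(r^*+\lambda\cdot g_k-r_k)$$
vanish on $S$ and are positive elsewhere. Nearby arrays are regular with the same $(S,J)$, and there $w^*$ is a smooth function of the rows in $S$ alone.

**Definition 3 (Admissible Policy).** For $q\in[0,\infty]$, a policy is *$q$-admissible* if, on every regular instance:

1. $D(B)\le0$ for all sufficiently large $B$;
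2. ${\tt REG}(B)=o(B^a)$ for every $a>0$;
3. $\limsup_B H(B)\le q$.

Throughout, asymptotic constants and thresholds on $B$ may depend on the instance. Distances between arrays use the maximum norm.

## 3 Outline of the Approach and Main Results

**(i) The cost of committing to a set of arms.** A run that gives a positive share of its budget to each arm of a set $A$ must rule out every instance in which some arm of $A$ is unused. In Section 4 this gives a run-by-run cost $C_A\log B$.

**(ii) The cheapest lottery.** The shares of the individual runs must average to $w^*$, and the excess limit restricts their spread. Minimizing the average cost gives $C(\nu,q)$.

**(iii) The corrected lottery.** In Section 5, most runs draw their shares from an estimated optimal lottery and test only the arms they will use. A vanishing fraction of runs corrects the resulting error in the expected penalty. The regret of this policy matches the lower bound.

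## 4 A Lower Bound for All Admissible Policies

Fix a regular instance $\nu$.

**Definition 4 (Certification Cost).** For nonempty $A\subseteq S$, let ${\rm Alt}_A$ be the set of regular instances $\nu'$ that agree with $\nu$ on $S$, have all ${\rm KL}(\nu_k,\nu'_k)$ finite, and satisfy $A\not\subseteq S(\nu')$. Define
$$C_A=\inf\Big\{\sum_{k\notin S}\Delta_kn_k:\ n\ge0,\ \sum_{k\notin S}n_k{\rm KL}(\nu_k,\nu'_k)\ge1\ \text{ for all }\nu'\in{\rm Alt}_A\Big\}.\tag{3}$$

Every alternative moves some mean by at least a fixed amount, so $C_A<\infty$ by Pinsker's inequality. Also, $C_A$ is nondecreasing in $A$.

**Definition 5 (Lottery Program).** Let $x_A\ge0$ range over vectors supported in $A$, one for each nonempty $A\subseteq S$. Define
$$C(\nu,q)=\min\Big\{\sum_AC_A|x_A|:\ \sum_Ax_A=w^*,\ \ \sum_A(g^i\cdot x_A)^+\le q\ \text{ for all }i\Big\}.\tag{4}$$

*Intuition:* With probability $|x_A|$, a run certifies $A$ and divides its budget according to $x_A/|x_A|$. The program is always feasible, since one may take $x_S=w^*$.

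**Theorem 1 (Lower Bound).** *On every regular instance, every $q$-admissible policy satisfies*
$$\liminf_{B\to\infty}\frac{{\tt REG}(B)}{\log B}\ge C(\nu,q).$$

The proof is in Appendix B. By (1), an admissible policy with a stable queue pays at least $C(\nu,0)$, whatever its Lyapunov function, design parameters or confidence bounds.

**Proposition 1 (Explicit Forms).**

*(a) The endpoints are $C(\nu,0)=C_S$ and $C(\nu,\infty)=\sum_{j\in S}w_j^*C_{\{j\}}$. They satisfy*
$$\big(\min_{j\in S}w^*_j\big)\,C(\nu,0)\le C(\nu,\infty)\le C(\nu,0).$$

*(b) Suppose $m=1$ and $|S|=2$. Let $\bar q$ be the common value of $w_j^*|g_j|$ for $j\in S$. Then*
$$C(\nu,q)=(1-\tau)\,C(\nu,0)+\tau\,C(\nu,\infty),\qquad \tau=\min\{1,q/\bar q\}.$$

*(c) In the CZE model with $|S|=2$, we have $C(\nu,0)=\sum_{k\notin S}\Delta_k/\mathcal K_k$, where*
$$\mathcal K_k=\inf\big\{{\rm KL}(\nu_k,\alpha):\ \mathbb E_\alpha[R-r^*X-\lambda(Y-cX)]>0\big\}.$$

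The proof is in Appendix C. With one binding constraint, the optimal constant therefore falls linearly in the permitted excess until it reaches $C(\nu,\infty)$.

## 5 Algorithm Design Based on a Corrected Lottery

Set
$$\ell=\log B,\qquad h=\lceil\ell^{1/10}\rceil,\qquad\eta=h^{-3},\qquad\kappa=\ell h^{-1/4}.$$
We compare laws with the metric $\mathsf d(\alpha,\beta)=\sup_f\varrho_f|\int f\,d(\alpha-\beta)|$. Here $f$ runs over all monomials, and the weights $\varrho_f\in(0,1]$ are summable and equal to $1$ for the coordinate functions. All samples below are fresh, and ties are broken by a fixed rule.

We use two simple routines.

- ${\tt Identify}$ pulls each arm $h\lceil\ell\rceil$ times and returns the pair $(\check S,\check J)$ of the empirical array. If that array is not regular, it returns $(\{1\},\emptyset)$.
- ${\tt Spend}(u)$ takes a vector with $|u|=B$. Until the budget is exhausted, it pulls an arm that maximizes $u_k$ minus the total cost spent on $k$ so far.

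For a probability vector $W$ and a set of arms $E$, let $\phi_E(W)=W$ if $W$ is supported in $E$, and $\phi_E(W)=e_{\min E}$ otherwise.

### 5.1 Drawing and Testing the Lottery

*Strategy:* A short pilot estimates the inputs of (4). The run draws a set $A$ and then collects just enough evidence to certify it.

Let $\mathcal B_A$ be the set of instances $\nu'$ such that every array within $4/h$ of their mean array is regular, with a support that does not contain $A$. Given pilot laws $\hat\nu_k$, let $\mathcal N_k$ be the closed $\mathsf d$-ball of radius $2/h$ around $\hat\nu_k$. A vector $n\in\{1/h,2/h,\dots,h^2\}^K$ is *valid for $A$* if
$$\sum_kn_k\inf_{\alpha\in\mathcal N_k}{\rm KL}(\alpha,\nu'_k)\ge1\quad\text{for all }\nu'\in\mathcal B_A.\tag{5}$$

**Algorithm 1: ${\tt Plan}$**

1. Pull each arm $h^8$ times. Hats denote quantities computed from this pilot. If $\hat\theta$ is not regular, set $W=e_1$ and go to Step 5.
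2. For each nonempty $A\subseteq\hat S$, let $n^A$ minimize $\hat\Delta\cdot n$ over valid vectors, with value $\hat C_A$. If some $A$ has no valid vector, set $W=\hat w$ and go to Step 5.
3. Solve (4) with inputs $\hat C_A,\hat w,\hat g$ and limit $q+h^{-1/2}$, obtaining $(\hat x_A)$. Draw $A$ with probability $|\hat x_A|$, and set $W=\hat x_A/|\hat x_A|$.
4. Pull each arm $k$ another $\lceil n^A_k\ell\rceil$ times. If every new empirical law lies in its ball $\mathcal N_k$, return $W'=W$.
5. Run ${\tt Identify}$ and return $W'=\phi_{\check S}(W)$.

Let $\xi$ be the vector of costs incurred by ${\tt Plan}$, and put $\zeta=\xi-|\xi|W'$. Note that $|\zeta|=0$.

### 5.2 The Online Lottery Policy ${\tt LotOn}$

*Strategy:* The pilot's bias is multiplied by $B$ in the expected total penalty, so it must be removed. A correction run estimates the mean of the lottery without bias, by simulating pilots on subsamples of its own data. It then applies the required adjustment, scaled by $1/\eta$.

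**Algorithm 2: ${\tt LotOn}$**

With probability $1-\eta$, perform a *lottery run*: execute ${\tt Plan}$ and then ${\tt Spend}(BW'+\zeta)$.

Otherwise, perform a *correction run*:

1. Run ${\tt Identify}$ to obtain $(\check S,\check J)$.
2. Run ${\tt Plan}$ and retain only $\zeta$.
3. Pull each arm in $\check S$ $\lceil B/h\rceil$ times and each other arm $h\lceil\ell\rceil$ times. Compute $\tilde\theta,\tilde a_k,\tilde M$ from this sample, using $(\check S,\check J)$.
4. Simulate Steps 1–3 of ${\tt Plan}$ with a pilot drawn without replacement from this sample. Let $\tilde w$ be the conditional expectation of $\phi_{\check S}(W)$ given the sample.
5. Execute ${\tt Spend}(u)$, where
$$v=\tilde M^{-1}\Big[(B,-\kappa\mathbf 1)-\sum_k\zeta_k\tilde a_k\Big],\qquad u=B\tilde w+\frac{v-B\tilde w}{\eta}.\tag{6}$$

The vector $v$ is extended by zero outside $\check S$. If (6) is undefined, take $u=Be_1$. Since the first row of $\tilde M$ consists of ones, $|v|=|u|=B$.

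**Theorem 2 (Performance of ${\tt LotOn}$).** *For every $q\in[0,\infty]$, ${\tt LotOn}$ is $q$-admissible. On every regular instance,*
$$\lim_{B\to\infty}\frac{{\tt REG}(B)}{\log B}=C(\nu,q).$$

The proof is in Appendix D. In the CZE model, the same constant can be attained without giving up on degenerate instances.

**Theorem 3 (All Instances with a Slater Arm).** *In the CZE model, a variant of ${\tt LotOn}$ satisfies Theorem 2 and has the following further property. On every non-regular instance with $\min_kg_k<0$, it has ${\tt REG}(B)=O(\log^2B)$, $H(B)\to0$, and $D(B)\le0$ for all sufficiently large $B$.*

The variant and the proof are in Appendix E.

**Remark 1.** The purpose of ${\tt LotOn}$ is to show that Theorem 1 is exact. It is computationally expensive, and its guarantees take effect only at very large, instance-dependent budgets. We do not prove a worst-case bound for it that is uniform over instances.

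## 6 Examples

The first example shows that the ratio in Proposition 1(a) is sharp. Take the CZE model with $c=1/2$, unit costs, $\omega\in(0,1/2]$ and $\varepsilon\in(0,1/2)$. The controller knows none of the three laws.

| Arm | Reward | Penalty | Optimal share |
|---|---|---|---|
| 1 | $1$ | $1/(2(1-\omega))$ | $1-\omega$ |
| 2 | Bernoulli$(1/2)$ | $0$ | $\omega$ |
| 3 | Bernoulli$(1/2-\varepsilon)$ | $0$ | $0$ |

**Proposition 2 (Unbounded Price of Stability).** *This instance is regular, and*
$$C(\nu,0)\ge\frac1{4\varepsilon},\qquad \frac{C(\nu,\infty)}{C(\nu,0)}\le\omega+100\varepsilon^2.$$

A queue-stable policy must separate arms 2 and 3 on almost every run. The optimal policy does so on a fraction $\omega$ of its runs. The number of arms, the Slater constant and the moment bounds assumed by CZE all stay fixed as $\omega,\varepsilon\to0$.

The second example holds at finite budgets. Costs equal $1$, $B$ is an integer and $c\in(0,1)$. A known idle arm has zero reward and zero penalty. Another $K\ge2$ arms have penalty $1$ and unknown Bernoulli rewards.

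**Proposition 3 (Minimax Trade-off).** *Let $n$ be an integer with $\max\{K,cB\}\le n\le B$. Consider policies that, on every instance of this family, satisfy $D(B)\le0$ and have total penalty at most $n$ almost surely. Their minimax regret lies between*
$$\tfrac1{54}\,cB\sqrt{K/n}\qquad\text{and}\qquad49\,cB\sqrt{K/n}.$$

When $cB\ge K$ is an integer, the minimax regret is thus $\Theta(\sqrt{cKB})$ if the constraint holds on every run, and $\Theta(c\sqrt{KB})$ if it holds in expectation. Both propositions are proved in Appendix F.

## 7 Conclusion

We determined the optimal asymptotic regret for budgeted bandits with expected penalty constraints, together with its exact dependence on the permitted excess. Queue stability selects the most expensive end of this trade-off. Where every run must respect the constraint, that cost is necessary. Where only the expectation matters, it can be reduced by an unbounded factor. Two questions left open are the corresponding trade-off at non-regular instances and a low-complexity policy that attains $C(\nu,q)$.

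## Appendix A: Preliminary Results

Let $U_k$ be the total cost spent on arm $k$ divided by $B+1$, and let $b=(B+1)\mathbb E U$. Then $B/(B+1)<|U|\le1$. Wald's identity gives $\mathbb EN\le(B+1)/\min_k\mu_k$ and $b_k=\mu_k\mathbb ET_k$. It also shows that the expected total reward is $r\cdot b$ and the expected total penalty is $\sum_kb_ky_k$.

**Lemma 1 (Decomposition).**

*(a) For every policy, $BD(B)=\sum_kb_kg_k+O(1)$ and $\mathbb E|V_i-g^i\cdot U|=o(1)$. If (2) is feasible, then ${\tt OPT}(B)\le r^*B+O(1)$.*

*(b) On a regular instance,*
$${\tt REG}(B)=\sum_k\Delta_k\mathbb ET_k-B\lambda\cdot D(B)+O(1).\tag{7}$$

*(c) On a regular instance, an admissible policy has $b_k=o(B^a)$ for all $k\notin S$ and $a>0$, and $\mathbb EU\to w^*$.*

*Proof.* The first claim follows from $|b|=B+O(1)$. The martingale $\sum_n(Y_n-y_{I_n}X_n)$, where $I_n$ is the arm pulled, has bounded increments. Its second moment at $N$ is therefore $O(B)$, which gives the second claim.

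For any optimal dual solution, the gaps are nonnegative and
$$r\cdot b=r^*B+B\lambda\cdot D(B)-\sum_k\Delta_k\mathbb ET_k+O(1).\tag{8}$$
This proves the upper bound on ${\tt OPT}$.

On a regular instance, let $\bar y=\max_{k,i}y_{k,i}$. Draw one arm from the distribution $M^{-1}(1,-\bar y\mathbf 1/B)$ and use it throughout. For large $B$ this policy is feasible and earns $r^*B-O(1)$. Thus ${\tt OPT}(B)=r^*B+O(1)$, and (8) gives (7).

For an admissible policy, all the terms $\Delta_k\mathbb ET_k$ and $-B\lambda_iD_i$ are eventually nonnegative. Each is therefore $o(B^a)$. It follows that $Mb_S/B\to(1,\mathbf 0)$, which proves (c). ∎

The metric $\mathsf d$ induces weak convergence and bounds the distance between means. Pinsker's inequality gives $\mathsf d\le\sqrt{{\rm KL}/2}$.

**Lemma 2 (Empirical Laws).** *Let $\hat\beta$ be the empirical law of $n$ independent samples from $\beta$. Then $\mathbb E\,\mathsf d(\hat\beta,\beta)^2=O(1/n)$. For every closed $\mathsf d$-ball $\mathcal N$,*
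$$\mathbb P(\hat\beta\in\mathcal N)\le\exp\big(-n\inf_{\alpha\in\mathcal N}{\rm KL}(\alpha,\beta)\big).$$

*Proof.* The second moment is at most $\sum_f\varrho_f^2/n$. The second claim is Csiszár's bound, whose proof is short. Condition the sample on $\{\hat\beta\in\mathcal N\}$, assuming this event has positive probability. The common marginal $\alpha$ of the conditioned law is the conditional mean of $\hat\beta$, so $\alpha\in\mathcal N$ by Jensen's inequality. The divergence of the conditioned law from $\beta^{\otimes n}$ equals $-\log\mathbb P(\hat\beta\in\mathcal N)$. By superadditivity, it is at least $n{\rm KL}(\alpha,\beta)$. ∎

We will repeatedly use the elementary inequality
$${\rm KL}(\alpha,(1-t)\beta+t\beta')\le{\rm KL}(\alpha,\beta)-\log(1-t).\tag{9}$$

**Lemma 3 (Generic Perturbation).** *In the CZE model, let $\nu$ be regular, let the instance $\nu'$ agree with it on $S$, and let $t\in(0,1)$. For almost every choice of points $z_k\in[0,1]^3$, replacing $\nu'_k$ by $(1-t)\nu'_k+t\delta_{z_k}$ for all $k\notin S$ gives a regular instance.*

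*Proof.* The points $(g_k,r_k)$ with $k\in S$ have nonzero $g_k$ and distinct $r_k$, and one of them has $g_k<0$. For uniformly random $z_k$, the other points have a joint density. Almost surely, no $g_k$ vanishes, the $r_k$ are distinct, and no three points are collinear.

Take an optimal dual multiplier. If it is zero, exactly one arm has zero gap, and that arm is strictly feasible. If it is positive, the constraint is tight and exactly two arms have zero gap, with opposite signs of $g$. Both cases are regular. ∎

## Appendix B: Proof of Theorem 1

Write $\Gamma=\sum_k\Delta_kT_k/\ell$.

**Lemma 4 (Cost of Commitment).** *For an admissible policy, a nonempty $A\subseteq S$, $t>0$ and $C'<C_A$,*
$$\mathbb P_\nu\big(\min_{j\in A}U_j\ge t,\ \Gamma\le C'\big)\to0.$$

*Proof.* We may assume $C'\ge0$. The set of $n\ge0$, indexed by the arms outside $S$, with $\Delta\cdot n\le C'$ is compact. None of its points is feasible in (3). Hence there are finitely many alternatives in ${\rm Alt}_A$ and a $\gamma>0$ such that each of these $n$ satisfies $\sum_kn_k{\rm KL}(\nu_k,\nu'_k)\le1-3\gamma$ for one of the alternatives.

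It therefore suffices to fix one such $\nu'$ and bound the probability of
$$F=\Big\{\min_{j\in A}U_j\ge t,\ \ \Gamma\le C',\ \ \sum_{k\notin S}T_k{\rm KL}(\nu_k,\nu'_k)\le(1-3\gamma)\ell\Big\}.$$
Choose $j\in A\setminus S(\nu')$. Lemma 1(c) under $\nu'$ and Markov's inequality give $\mathbb P_{\nu'}(F)\le\mathbb P_{\nu'}(U_j\ge t)=o(B^{\gamma-1})$.

Let $\Lambda_{k,n}$ be the sum of $\log(d\nu_k/d\nu'_k)$ over the first $n$ samples of arm $k\notin S$. By the strong law under $\nu$,
$$\max_{n\le C'\ell/\Delta_k}|\Lambda_{k,n}-n{\rm KL}(\nu_k,\nu'_k)|=o(\ell)\quad\text{almost surely}.$$
So on $F$, outside an event of probability $o(1)$, the log-likelihood ratio of the run is at most $(1-2\gamma)\ell$. Changing measure gives
$$\mathbb P_\nu(F)\le B^{1-2\gamma}\,\mathbb P_{\nu'}(F)+o(1)\to0.\qquad∎$$

*Proof of Theorem 1.* Fix $t>0$, and let $\mathcal A=\{j\in S:U_j\ge t\}$. Write $U_A$ for $U$ with the coordinates outside $A$ set to zero, and put $x_A=\mathbb E[U_A\mathbb I\{\mathcal A=A\}]$.

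By Lemma 1(c), $\mathbb E\|U-U_{\mathcal A}\|_1\le Kt+o(1)$. Lemma 1 and Jensen's inequality then give
$$\sum_Ax_A=w^*+O(t)+o(1),\qquad \sum_A(g^i\cdot x_A)^+\le\mathbb E(g^i\cdot U_{\mathcal A})^+\le q+O(t)+o(1).$$
Since $|x_A|\le\mathbb P(\mathcal A=A)$, Lemma 4 with $C'=C_A-t$ gives
$$\mathbb E\Gamma\ge\sum_AC_A|x_A|-t-o(1).$$

Take a limit point of $(x_A)$ along budgets that attain $\liminf\mathbb E\Gamma$, and then a limit point as $t\to0$. The result is feasible in (4), so $\liminf\mathbb E\Gamma\ge C(\nu,q)$. The theorem follows from (7) and $D(B)\le0$. ∎

## Appendix C: Proof of Proposition 1

(a) Let $q=0$ and $i\in J$. The numbers $g^i\cdot x_A$ are nonpositive and sum to zero, so they all vanish. Invertibility of $M$ gives $x_A=|x_A|w^*$. Hence only $x_S$ can be nonzero, and $C(\nu,0)=C_S$.

For $q=\infty$, monotonicity gives $C_A|x_A|\ge\sum_jC_{\{j\}}x_{A,j}$. Summing over $A$ gives the stated value as a lower bound, and $x_{\{j\}}=w_j^*e_j$ attains it.

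Finally, ${\rm Alt}_S=\bigcup_j{\rm Alt}_{\{j\}}$. Adding feasible vectors in (3) shows that $C_S\le\sum_jC_{\{j\}}$, which yields the first inequality. The second follows from monotonicity in $q$.

(b) The positive and negative parts of the numbers $g\cdot x_A$ have equal sums, each at most $q$. Thus $|x_{\{j\}}|\le\min\{w_j^*,q/|g_j|\}=\tau w_j^*$. The objective equals $C_S-\sum_j(C_S-C_{\{j\}})|x_{\{j\}}|$. It is minimized by the feasible choice $x_{\{j\}}=\tau w_j^*e_j$, $x_S=(1-\tau)w^*$.

(c) Every alternative has an arm $k\notin S$ that satisfies the strict inequality in the definition of $\mathcal K_k$. Otherwise the old dual solution would show that $w^*$ is still optimal. So $n_k=1/\mathcal K_k$ is feasible in (3).

Conversely, replace one $\nu_k$ by a law $\alpha$ that satisfies that inequality and has finite divergence. Apply Lemma 3 with a small $t$, which preserves the inequality. The new support has at most two arms. If it contained $S$, the dual solution would be unchanged and arm $k$ would have a negative gap. So the new instance lies in ${\rm Alt}_S$. Letting $t\to0$ and using (9), every feasible $n$ satisfies $n_k{\rm KL}(\nu_k,\alpha)\ge1$. Hence $n_k\ge1/\mathcal K_k$. ∎

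## Appendix D: Performance Bounds for ${\tt LotOn}$

Fix a regular $\nu$ and take $B$ large. Call an array *close* if it is within $2h^{-1/2}$ of $\theta$. Close arrays are regular with the same $(S,J)$. By Hoeffding's inequality, the array in ${\tt Identify}$ is close with probability $1-O(B^{-4})$.

${\tt Plan}$ always makes $O(h^2\ell)$ pulls. Neither kind of run can exhaust the budget before ${\tt Spend}$ begins. During ${\tt Spend}(u)$, the largest deficit is nonnegative, since $|u|=B$. So the final cost of arm $k$ is at most the larger of $u_k+1$ and its earlier cost. Since the final costs sum to more than $B$, we obtain:

$$\text{if all earlier costs are at most }u_k+z,\ z\ge0,\text{ then the final cost vector is }u+O(1+z).\tag{10}$$

Call a pilot *good* if $\mathsf d(\hat\nu_k,\nu_k)\le1/h$ for every $k$. By Lemma 2, this has probability $1-O(h^{-6})$.

### D.1 The Lottery Run

**Lemma 5 (Estimated Certification Costs).** *Uniformly over good pilots, every nonempty $A\subseteq S$ has a valid vector for large $B$, and $\hat C_A\le C_A+o(1)$.*

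*Proof.* Fix $\gamma>0$. By slightly enlarging a near-optimal solution of (3), choose $n^0_k>0$ for $k\notin S$ with
$$\Delta\cdot n^0<C_A+\gamma,\qquad\inf_{\nu'\in{\rm Alt}_A}\sum_{k\notin S}n^0_k{\rm KL}(\nu_k,\nu'_k)>1.\tag{11}$$
Round $n^0$ up to the grid, and set $n_k=h^2$ on $S$. We have $\hat\Delta_k=0$ on $S$ and $\hat\Delta=\Delta+O(1/h)$. It therefore suffices to show that this $n$ is valid for all good pilots once $B$ is large.

Suppose not. Along a sequence of budgets and good pilots, there are $\nu^B\in\mathcal B_A$ and $\alpha_k^B\in\mathcal N_k$ with
$$\sum_kn_k{\rm KL}(\alpha_k^B,\nu_k^B)<1,\qquad\mathsf d(\alpha_k^B,\nu_k)\le3/h.$$
For $k\in S$, Pinsker's inequality gives $\mathsf d(\nu_k^B,\nu_k)\le4/h$. For $k\notin S$, pass to weak limits $\nu_k^B\to\nu_k^\infty$. Joint lower semicontinuity of the divergence gives
$$\sum_{k\notin S}n^0_k{\rm KL}(\nu_k,\nu_k^\infty)\le1.\tag{12}$$

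Let $\theta^B_k$ and $\theta_k^\infty$ be the corresponding means, and fix $t\in(0,1)$. For large $B$, the point $\theta_k^\infty+(\theta_k^B-\theta_k^\infty)/t$ lies in the polytope ${\rm conv}\,\mathcal O_k$. Indeed, it satisfies the defining inequalities that are tight at $\theta_k^\infty$ because $\theta_k^B$ does, and it satisfies the others by convergence. It is therefore the mean of some law $\beta_k$ on $\mathcal O_k$.

Set $\nu'_k=(1-t)\nu_k^\infty+t\beta_k$ outside $S$, and $\nu'_k=\nu_k$ on $S$. The means of $\nu'$ equal those of $\nu^B$ outside $S$ and are within $4/h$ of them on $S$. By the definition of $\mathcal B_A$, the instance $\nu'$ is regular and $A\not\subseteq S(\nu')$. By (9) and (12),
$$\sum_{k\notin S}n_k^0{\rm KL}(\nu_k,\nu'_k)\le1-\log(1-t)\sum_{k\notin S}n_k^0.$$
For small $t$ this contradicts (11). ∎

**Lemma 6 (Guarantees for ${\tt Plan}$).**

*(a) $\mathbb P(W'\ne\phi_S(W))=O(1/B)$.*

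*(b) $\sum_k\Delta_k\mathbb E\xi_k/\mu_k\le(C(\nu,q)+o(1))\ell$. In particular, $\mathbb E|\zeta_k|=O(\ell)$ for $k\notin S$.*

*(c) $\mathbb E(g^i\cdot W')^+\le q+o(1)$ for every $i$.*

*Proof.* (a) The event requires either an error in ${\tt Identify}$, or a passed test with $A\not\subseteq S$. In the second case $\nu\in\mathcal B_A$. Conditionally on the pilot and $A$, Lemma 2 and (5) bound the probability of passing by $e^{-\ell}=1/B$.

(b) Suppose the pilot is good. Take an optimizer of (4) and multiply its $j$th coordinates by $\hat w_j/w_j^*$. Evaluated with $\hat g$, its excess sums change by $O(1/h)$, so it is feasible in Step 3. Lemma 5 gives
$$\sum_A|\hat x_A|\hat C_A\le C(\nu,q)+o(1).$$
Also $\Delta\cdot n^A=(1+o(1))\hat C_A$, because $\Delta$ and $\hat\Delta$ both vanish on $S$. Thus Step 4 contributes at most $(C(\nu,q)+o(1))\ell$ to the expected gap-weighted number of pulls.

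The test takes at least $\ell/h\asymp h^9$ samples per arm. By Lemma 2, it fails after a good pilot with probability $O(h^{-7})$. Bad pilots and failed tests together contribute $O(h^{-6}\cdot h^2\ell)=o(\ell)$. The pilot itself contributes $O(h^8)=o(\ell)$. This proves the first claim, and the second follows from it and (a).

(c) After a good pilot, $\phi_S(W)=W$, and the conditional mean of $(g^i\cdot W)^+$ is
$$\sum_A(g^i\cdot\hat x_A)^+\le q+h^{-1/2}+O(1/h).$$
Now apply (a). ∎

Let $\bar w=\mathbb E\phi_S(W)$. The target of a lottery run is $BW'+\zeta=\xi+(B-|\xi|)W'\ge\xi$. By (10) and Lemma 6(a), its expected cost vector is
$$b^{\rm lot}=B\bar w+\mathbb E\zeta+O(1).\tag{13}$$

### D.2 The Correction Run

We may analyze this run as though its first step returned the true $(S,J)$. Doing so changes expected costs by $O(B^{-3})$.

Let $\mathcal G$ be the event that the rows of $\tilde\theta$ are within $B^{-1/3}$ of the truth on $S$, and within $\sqrt{2/h}$ elsewhere. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)=O(B^{-4})$.

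**Lemma 7 (Estimating the Lottery).** *We have $\mathbb E\tilde w=\bar w$. On $\mathcal G$, we have $\tilde w=w^*+O(h^{-4})$.*

*Proof.* A subsample drawn without replacement from an i.i.d. sample is i.i.d. This proves the first claim.

Now condition on a sample in $\mathcal G$. The simulated pilot satisfies $\mathbb E\|\hat\theta-\tilde\theta\|^2=O(h^{-8})$. With probability $1-O(h^{-6})$, it is within $1/h$ of $\tilde\theta$ and hence close. In that case $W$ is supported in $S$ and has conditional mean $\hat w$. Since $\hat w$ depends smoothly on the rows in $S$ alone,
$$\|\tilde w-w^*\|=O\big(\mathbb E\|\hat\theta_S-\theta_S\|+h^{-6}\big)=O(h^{-4}+B^{-1/3}).\qquad∎$$

On $\mathcal G$, (6) gives $v=Bw^*+O(B^{2/3})$. Lemma 7 then gives $u=Bw^*+O(B/h)$. So $u_k$ exceeds the earlier cost of every arm in $S$, and the earlier costs outside $S$ are $O(h^2\ell)$. By (10),
$$b^{\rm cor}=\mathbb E[u\,\mathbb I_{\mathcal G}]+O(h^2\ell).$$
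The overall expected cost vector is $b=(1-\eta)b^{\rm lot}+\eta b^{\rm cor}$. Since $\eta u=v-(1-\eta)B\tilde w$, Lemma 7 cancels the term $B\bar w$ from (13), and we obtain
$$b=\mathbb E[v\,\mathbb I_{\mathcal G}]+\mathbb E\zeta+O(\ell/h).\tag{14}$$

### D.3 Proof of Theorem 2

*(Bounding the constraint-violation.)* The rows $\tilde\theta_S$ are unbiased, with mean squared error $O(h/B)$. A second-order Taylor expansion therefore gives
$$\mathbb E[\tilde M^{-1}(B,\mathbf 0)\,\mathbb I_{\mathcal G}]=Bw^*_S+O(h).$$
In the remaining terms of $v$, replace $\tilde M$ and $\tilde a_k$ by their true values. On $\mathcal G$, this causes an error of
$$O\Big(B^{-1/3}h^2\ell+h^{-1/2}\sum_{k\notin S}|\zeta_k|\Big),$$
whose expectation is $O(\ell/\sqrt h)$ by Lemma 6(b). When we substitute into (14), the terms in $\mathbb E\zeta$ cancel:
$$\sum_kb_ka_k=(B,-\kappa\mathbf 1)+O(\ell/\sqrt h).$$
For $i\in J$, Lemma 1(a) now gives $BD_i(B)=-(1+o(1))\kappa<0$. For $i\notin J$, (14) gives $b/B\to w^*$, so $D_i(B)\to g^i\cdot w^*<0$.

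*(Bounding the regret.)* The vector $v$ vanishes outside $S$. By (14), $b_k\le\mathbb E\xi_k+o(\ell)$ for $k\notin S$. Lemma 6(b) yields
$$\sum_k\Delta_k\mathbb ET_k\le(C(\nu,q)+o(1))\ell.$$
Since $-B\lambda\cdot D(B)=O(\kappa)=o(\ell)$, identity (7) gives the same bound for the regret.

*(Bounding the excess.)* A lottery run has $U=W'+o(1)$, and a correction run has probability $o(1)$. Lemmas 1(a) and 6(c) give $H(B)\le q+o(1)$.

The policy is therefore $q$-admissible, and Theorem 1 supplies the matching lower limit. ∎

## Appendix E: Proof of Theorem 3

Consider instances with $\min_kg_k<0$. The vertices of (2) are the vectors $e_k$ with $g_k\le0$, and the mixtures $(g_ke_j-g_je_k)/(g_k-g_j)$ with $g_j<0<g_k$.

The *type* $\sigma$ of an instance consists of the signs of the $g_k$ and the list of supports of its optimal vertices. It determines whether the instance is regular, and it determines an arm $s$ with $g_s<0$. Let $S$ be the union of the listed supports, and let $w^\sigma(\cdot)$ be the average of the listed vertex formulas. Near $\theta$, this is a smooth function of the rows in $S$. The vector $w^*:=w^\sigma(\theta)$ is optimal and has support $S$.

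To estimate a type from an array, assign sign zero whenever $|\hat g_k|\le h^{-1/4}$. Among the vertices for the resulting signs, list those whose estimated value is within $h^{-1/4}$ of the best. If an estimated cost is zero or no sign is negative, return a fixed regular type. A close array has errors $O(h^{-1/2})$, so it yields the true type for large $B$.

**The variant.** We make four changes.

1. ${\tt Identify}$ returns the estimated type.
2. If the pilot has a non-regular estimated type $\hat\sigma$, then ${\tt Plan}$ sets $W=w^{\hat\sigma}(\hat\theta)$ and goes directly to Step 5.
3. $\mathcal B_A$ is the set of all instances with a strictly feasible arm and $A\not\subseteq S(\nu')$.
4. A correction run that identifies a non-regular type $\sigma$ uses $v=(B-\ell^2)w^\sigma(\tilde\theta)+\ell^2e_s$.

**Regular instances.** Close arrays are treated as before, so only Lemma 5 needs a new argument. Its proof is unchanged up to (12). Set $\nu_k^\infty=\nu_k$ on $S$. Finiteness in (12) implies $\nu_k\ll\nu^\infty_k$, so all limiting mean costs are positive. Also, $\nu^\infty$ has a strictly feasible arm in $S$.

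Along a subsequence, a fixed $j\in A$ is unused by the optimal solutions of $\nu^B$. Under strict feasibility, limits of optimal solutions are optimal. So $\nu^\infty$ has an optimal vertex $p$ with $p_j=0$. Its support is not contained in $S$, since otherwise $p$ would be a second optimum for $\nu$.

We show that arbitrarily small mixtures outside $S$ move $\nu^\infty$ into ${\rm Alt}_{\{j\}}$. By (9) and (12), this contradicts (11). Mixing arm $k$ with the point $(0,1,0)$ raises $r_k$ and preserves $g_k$. If $g_k=0$, mixing with $(0,0,1)$ makes $g_k$ positive, and mixing with $(1,0,0)$ makes it negative. Recall that $g_j\ne0$, and that a regular support has at most one arm of each sign.

- If $p=e_k$, raise $r_k$, so that $e_k$ is the unique optimum. If $g_k<0$, we are done. If $g_k=0$, use a much smaller perturbation to give $g_k$ the sign of $g_j$.
- If $p$ mixes two arms, let $k$ be the one with the sign of $g_j$. Then $k\ne j$, so $k\notin S$. Raising $r_k$ strictly increases the optimal value.

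In the cases that remain, every optimal solution now uses $k$, and $g_k$ has the sign of $g_j$. Both properties survive a sufficiently small perturbation from Lemma 3. The resulting regular support contains $k$ and therefore omits $j$, as required.

**Non-regular instances.** Lemma 6(a) holds with the new $\mathcal B_A$. Lemma 7 holds with $w^\sigma(\hat\theta)$ in place of $\hat w$. If $s\notin S$, its target $u_s=\ell^2/\eta$ exceeds its earlier cost. So the derivation of (14) is unchanged. A Taylor expansion of $w^\sigma$ as in D.3, together with $\zeta=O(h^2\ell)$, gives
$$b=(B-\ell^2)w^*+\ell^2e_s+O(h^2\ell).$$
Since $h^2\ell=o(\ell^2)$, Lemma 1(a) yields $BD(B)\le\ell^2g_s+o(\ell^2)<0$ and ${\tt REG}(B)=O(\ell^2)$. Finally, $U\to w^*$ in probability, so $H(B)\to0$. ∎

## Appendix F: Proofs for the Examples

*Proof of Proposition 2.* The shares in the table make the constraint tight. They give $r^*=1-\omega/2\ge3/4$, $\lambda=1-\omega$ and $\Delta_3=\varepsilon$, so the instance is regular.

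Raising the Bernoulli mean of arm 3 just above $1/2$ shows that $\mathcal K_3\le{\rm kl}(1/2-\varepsilon,1/2)\le4\varepsilon^2$. Proposition 1(c) gives $C_S\ge1/(4\varepsilon)$.

An alternative that drops arm 1 still has value at least $3/4$, so its arm 3 has reward rate at least $3/4$. The mean of $R-\frac34X$ on that arm must then rise by at least $1/4$. This function has a range of length $7/4$, so the total variation distance is at least $1/7$. Pinsker's inequality gives a divergence of at least $2/49$, and hence $C_{\{1\}}\le25\varepsilon$. Therefore
$$C(\nu,\infty)\le25\varepsilon+\omega C_S\le(100\varepsilon^2+\omega)C_S.\qquad∎$$

*Proof of Proposition 3.* Here ${\tt OPT}(B)$ equals $cB$ times the largest mean reward.

*(Upper bound.)* For rewards in $[0,1]$, the MOSS policy has regret at most $49\sqrt{Kn}$ over $n$ pulls (Audibert and Bubeck 2009). With probability $cB/n$, run it on the $K$ non-idle arms for $n$ pulls. Idle at all other times. The expected total penalty is exactly $cB$, and the regret is at most $49cB\sqrt{K/n}$.

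*(Lower bound.)* Let $\mathbb P_0$ be the law of a run when all $K$ means equal $1/2$. Feasibility gives an arm $k$ with $\mathbb E_0T_k\le cB/K$. Let $\mathbb P_k$ be the law when its mean is raised by $\varepsilon=\sqrt{K/n}/16$. Then
$${\rm KL}(\mathbb P_0,\mathbb P_k)\le4\varepsilon^2\,\mathbb E_0T_k.$$
Let $f_0,f_k$ be densities of these two laws. We use the triangle inequality in $L^2$, the bound $T_k\le n$, and $\int(\sqrt{f_0}-\sqrt{f_k})^2\le{\rm KL}(\mathbb P_0,\mathbb P_k)$. They give
$$\sqrt{\mathbb E_kT_k}\le\sqrt{\mathbb E_0T_k}+\sqrt{n\,{\rm KL}(\mathbb P_0,\mathbb P_k)}\le\big(1+\sqrt K/8\big)\sqrt{\mathbb E_0T_k}.$$
Hence $\mathbb E_kT_k\le(K^{-1/2}+1/8)^2cB\le0.7\,cB$. Feasibility under $\mathbb P_k$ bounds the expected reward by $cB/2+0.7\,\varepsilon cB$. The regret is therefore at least $0.3\,\varepsilon cB\ge\frac1{54}cB\sqrt{K/n}$. ∎
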